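# Unregularized Gradient Descent for Matrix Completion Diverges on Random Ill-Conditioned Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Liu and Li proved that spectrally initialized gradient descent completes a rectangular matrix without $\ell_{2,\infty}$ regularization when the sampling rate satisfies $p\gtrsim\mu^2r^2\kappa^{14}\log n/n$. We show that this implicit regularization can break down completely on typical inputs. Let the matrix have fixed rank and uniformly random singular vectors. In a range of sparse sampling rates, if $p$ is a constant factor below $2\kappa^2\log n/n$, then the largest row of the iterates grows doubly exponentially. The constant $2$ is exact when $np$ is polynomial in $n$. Small steps do not guarantee bounded iterates either: for very ill-conditioned matrices of rank two, a single missing entry makes gradient flow unbounded with probability at least $1/2-o(1)$.

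## 1 Introduction

Matrix completion asks for a rank-$r$ matrix $M\in\mathbb R^{n_1\times n_2}$ given its entries on a set $\Omega$, which contains each position independently with probability $p$. A common approach is to run a gradient method on
$$f(X,Y)=\frac1{2p}\|\mathcal P_\Omega(XY^\top-M)\|_F^2+\frac18\|X^\top X-Y^\top Y\|_F^2,\tag{1.1}$$
where $\mathcal P_\Omega$ sets the unobserved entries to zero.

The analysis of such methods requires the rows of $X$ and $Y$ to stay small. Early work enforced this by a penalty (Sun and Luo, 2016) or a projection (Zheng and Lafferty, 2016). Ma et al. (2020) found that, for positive semidefinite matrices, the plain iteration keeps its rows small by itself. Chen, Liu and Li (2020) proved the same for (1.1) when $p\ge C\mu^2r^2\kappa^{14}\log n/n$. Here $n_1\asymp n_2\asymp n$, $\mu$ is the incoherence and $\kappa$ is the condition number.

How far can this rate be lowered? Below the true rate, does the algorithm merely stall on specially built matrices, or does it lose control of its rows on ordinary ones? We answer both questions for matrices with random singular vectors.

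### 1.1 Our contributions

For such matrices $\mu r=(2+o(1))\log n$. Put
$$p_*=\frac{2\kappa^2\log n}{n}=(1+o(1))\frac{\mu r\kappa^2}{n}.$$
In the parameter ranges of Section 2 we prove the following.

- Below $(1-\varepsilon)p_*$, the error and the squared $\ell_{2,\infty}$ norm of the $t$-th iterate are at least $(np)^{3^t/6}\|M\|$ for every $t\ge1$. This is our main result.
- Above $(1+\varepsilon)p_*$, the same algorithm converges linearly. The onset of divergence is therefore located exactly.
- Arbitrarily small steps can also fail, even when only one entry is missing.

Two ideas drive the lower bound. First, the spectral initialization concentrates on the heaviest rows or columns of $M$ and their neighbors in the observation graph. Second, on these stars gradient descent acts like a homogeneous cubic map. Since $f$ is not coercive, a large iterate need not have a large successor. We exclude such cancellation for all time with a scale-invariant potential, which also covers several stars growing at the same rate.

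### 1.2 Other related work

The closest result is Theorem 3.4 of Cai, Lu and You (2026). It gives an explicit matrix whose spectral estimate is inaccurate with probability at least $1/2$ when $p<c\mu r\kappa^2/n$. It does not concern the subsequent iterations, which might repair the estimate. Our lower bound covers the whole trajectory, holds for typical matrices, and has a sharp constant.

Zhang et al. (2025) removed the second term of (1.1), at a sampling rate proportional to $\kappa^{16}$. Our main theorem holds for their iteration too, by the same proof. Different nonconvex algorithms have logarithmic dependence on $\kappa$ (Cai, Lu and You, 2026) or none (Hariri, 2026), so the obstruction is algorithmic.

Keshavan, Montanari and Oh (2010) observed that singular vectors localize on oversampled rows when $np$ is bounded. In our regime degrees are concentrated, and localization comes from the sizes of the entries. Our expansion around stars follows work on sparse random graphs (Benaych-Georges et al., 2019; Alt et al., 2023). Lemma B.1 uses the leave-one-out method, as in Abbe et al. (2020).

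Barriers to descent in matrix completion were described by Dai et al. (2011). Razin and Cohen (2020) found small completion problems on which randomly initialized gradient flow is unbounded. Theorem 2.3 shows that spectral initialization can land behind such a barrier.

### 1.3 Notations

Throughout, $n=n_1\le n_2\le C_0n$, $N=n_1+n_2$ and $d=np$. We let $n\to\infty$ with $r,C_0,\varepsilon,\gamma$ fixed, and constants $c,C$ may depend on these four numbers. "W.h.p." means with probability tending to one. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_{2,\infty}$ for the largest row norm. The symmetric dilation of a matrix $A$ is $\overline A=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. The all-ones matrix is $J$, and $\Omega$ is identified with its indicator matrix.

## 2 Algorithm and Main Results

### 2.1 Gradient descent and spectral initialization

Let $\widetilde X\Sigma^0\widetilde Y^\top$ be a top-$r$ singular value decomposition of $M^0=p^{-1}\mathcal P_\Omega(M)$. Writing $Z=[X;Y]\in\mathbb R^{N\times r}$, the algorithm of Chen, Liu and Li is
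$$Z^0=[\widetilde X;\widetilde Y](\Sigma^0)^{1/2},\qquad Z^{t+1}=Z^t-\eta\nabla f(Z^t).$$

### 2.2 Main results

Let $M=\widetilde U\Sigma\widetilde V^\top$, where $\widetilde U$ and $\widetilde V$ are uniformly random matrices with $r$ orthonormal columns, independent of each other and of $\Omega$. The singular values $\sigma_1\ge\dots\ge\sigma_r>0$ are deterministic and may depend on $n$, and $\kappa=\sigma_1/\sigma_r$. Put $W=[U;V]=[\widetilde U;\widetilde V]\Sigma^{1/2}$ and $\operatorname{dist}(Z,W)=\min_{R\in\mathsf O(r)}\|ZR-W\|_F$.

**Theorem 2.1.** Fix $\varepsilon\in(0,1)$. Suppose that $\log^8n\le np\le n^{1/7}$ and $p\le(1-\varepsilon)p_*$. Then w.h.p., for all $\eta\ge np^2/\sigma_1$ and all $t\ge1$,
$$\min\big\{\|Z^t\|_{2,\infty}^2,\ \|X^t(Y^t)^\top-M\|\big\}\ge(np)^{3^t/6}\,\sigma_1 .$$

**Theorem 2.2.** Fix $\varepsilon,\gamma>0$. Suppose that $np\ge n^\gamma$ and $p\ge(1+\varepsilon)p_*$. Then w.h.p., for all $0<\eta\le1/(20\sigma_1)$ and all $t\ge0$,
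$$\operatorname{dist}(Z^t,W)\le(1-\eta\sigma_r/2)^t\sqrt{\sigma_r}.$$

The final accuracy bound of Chen, Liu and Li uses $\sigma_r/(1000\sigma_1^2)\le\eta\le\sigma_r/(200\sigma_1^2)$. For $n^\gamma\le\kappa\le n^{1/15}$, our theorems apply to all these step sizes on the two sides of $p_*$. For these matrices their sampling rate can thus be lowered to $(1+\varepsilon)\mu r\kappa^2/n$, and not to $(1-\varepsilon)\mu r\kappa^2/n$. Theorem 2.1 also applies when $\kappa$ is as small as $\log^4n$.

The last result concerns arbitrarily small steps.

**Theorem 2.3.** Let $r=2$, $\kappa/n\to\infty$ and $\kappa/n^{3/2}\to0$. Let $\Omega$ omit exactly one entry, and let $p=1-1/(n_1n_2)$. With probability at least $1/2-o(1)$, both of the following hold.

1. The gradient flow of $f$ from $Z^0$ is unbounded, and $\|XY^\top-M\|\ge\sigma_2$ along it.
2. For every $0<\eta\le1/(200\sigma_1)$ there is a finite $T$ such that $\|Z^T\|_{2,\infty}^2\ge1/(100\eta)$ and $\|X^t(Y^t)^\top-M\|\ge\sigma_2$ for all $t\le T$.

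Under Bernoulli sampling at this rate, exactly one entry is missing with probability tending to $1/e$.

## 3 The Hubs and the Roadmap of Proof

### 3.1 The observation graph

View $\overline\Omega$ as the adjacency matrix of a bipartite graph on $[N]$, with adjacency written $i\sim j$. Let $\tilde w_i$ be the $i$-th row of $[\widetilde U;\widetilde V]$, and let $\omega_i=\|\tilde w_i\|^2$. Define
$$A=\overline{M^0},\qquad E=A-\overline M,\qquad Q=\operatorname{diag}(\widetilde U\widetilde U^\top,\widetilde V\widetilde V^\top),\qquad s^2=\frac{2\sigma_1^2\log n}{d}.$$
Thus $p/p_*=\sigma_r^2/s^2$. Let $s_i$ be the norm of the $i$-th row of $A$.

The *hubs* are the vertices in $H=\{i:n\omega_i>1.92\log n\}$. Let $I_H$ and $I_*$ be the coordinate projections onto $H$ and its complement, and let $E_*=I_*EI_*$.

**Lemma 3.1.** If $d\ge\log^8n$, the following hold w.h.p.

(a) $\max_i\omega_i=(2+o(1))\log n/n$ and $|H|\le n^{1/20}$. All entries of $\overline M/p$, $A$ and $E$ are at most $\beta=2s\sqrt{\log n/d}$ in absolute value.

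(b) $\|\overline\Omega-p\overline J\|\le C\sqrt d$. Uniformly in $i$, and for $m=0,1,2,3$,
$$\frac1p\sum_{j\sim i}\tilde w_j\tilde w_j^\top=I+o(1),\qquad \frac1p\sum_{j\sim i}\omega_j^m\le Cn^{1-m},\qquad s_i^2=\frac{\|\Sigma\tilde w_i\|^2}p+o\Big(\frac{s^2}{\log n}\Big).$$

(c) $\|EQ\|_F+\|E_*Q\|_F=o(s)$.

(d) $\|E\|\le(1+o(1))s$ and $\|E_*\|\le0.98s$.

The proof is in Appendix A.

Call $H$ *separated* if distinct paths of length at most three starting in $H$, including paths of length zero, always have distinct endpoints. In that case, call the neighbors of hubs *leaves* and all remaining non-hubs *outer*. The stars around the hubs are then disjoint, no two leaves are adjacent, and an outer vertex has at most one leaf neighbor.

For a matrix $Z$ with rows $z_i$ and a hub $h$, let $L_h$ have rows $z_j$, $j\sim h$. Define
$$q_h=L_hz_h,\qquad P_h=\|q_h\|,\qquad m_h=\|z_h\|^2+\|L_h\|_F^2,\qquad P_*(Z)=\max_{h\in H}P_h .$$
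The vector $q_h$ is the observed part of a row or column of $XY^\top$, and $m_h\ge2P_h$. We also use the seminorm
$$\|Z\|_\Omega^2=\max_i\frac1p\sum_{j\sim i}\|z_j\|^2 .$$
Lemma 3.1(b) gives $\|QZ\|_\Omega\le2\|Z\|_F$.

### 3.2 Analysis of the initialization

**Lemma 3.2.** Assume the hypotheses of Theorem 2.1, and scale $M$ so that $s=1$. For every $\delta>0$ there is $K_0$ such that, with probability at least $1-\delta-o(1)$:

(a) $H$ is separated and $P_*(Z^0)\ge1/K_0$;

(b) $\|Z^0\|_F^2\le C\sqrt d$ and $\sum_hm_h(Z^0)\le C$;

(c) $\|z_i^0\|^2\le a_i+n^{-0.9}$ for $i\notin H$, where $0\le a_i\le C\log^3n/d$ and $\sum_ia_i\le C$.

**Lemma 3.3.** Under the hypotheses of Theorem 2.2, w.h.p.
$$\operatorname{dist}(Z^0,W)+\|(I-Q)Z^0\|_\Omega=o(\sqrt{\sigma_r}).$$

Both lemmas are proved in Appendix B.

### 3.3 Analysis of the iterations

Let $B=X^\top X-Y^\top Y$ and $b=p/2$. Put $\chi_i=1$ for $i\le n_1$ and $\chi_i=-1$ otherwise. One gradient step reads
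$$z_i^+=-\frac\eta p\Big[\sum_{j\sim i}\langle z_i,z_j\rangle z_j+b\chi_iBz_i-\Big(\big(\tfrac p\eta I+pA\big)Z\Big)_i\Big].\tag{3.1}$$
The linear map in the last term has norm at most $\Lambda=p/\eta+p\|A\|$. The next lemma is deterministic.

**Lemma 3.4.** For every $K\ge1$ there is $\theta>0$ with the following property. Suppose that $H$ is separated, $p\le\theta$ and $\Lambda\le\theta P_*(Z^1)$. Suppose that $Z^1/\sqrt{P_*(Z^1)}$ has squared Frobenius norm at most $K$, that each of its leaf rows has norm at most $\theta$, and that its outer rows have total Frobenius norm at most $\theta$. Then, with $K_1=70K^{K+2}$, for all $t\ge1$,
$$P_*(Z^{t+1})\ge\tfrac14(\eta/p)^2P_*(Z^t)^3,\qquad\|Z^t\|_F^2\le K_1P_*(Z^t).\tag{3.2}$$

**Lemma 3.5.** Let $d\ge n^\gamma$. There is a constant $\alpha>0$ such that w.h.p. the conclusion of Theorem 2.2 holds from every starting point satisfying $\operatorname{dist}(Z^0,W)+\|(I-Q)Z^0\|_\Omega\le\alpha\sqrt{\sigma_r}$.

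These are proved in Section 4 and Appendix C, respectively.

### 3.4 Proof of the main theorems

Theorem 2.2 follows from Lemmas 3.3 and 3.5. Theorem 2.3 is proved in Section 5.

*Proof of Theorem 2.1.* The statement is invariant under rescaling, so take $s=1$, that is, $\sigma_1=\sqrt{d/(2\log n)}$. Then $\eta/p\ge\sqrt{2d\log n}$, $\|A\|\le\sqrt d$ and $\Lambda\le2/\sqrt d$. Work on the events of Lemmas 3.1 and 3.2.

Consider the bracket in (3.1) at $t=0$. We have $B=0$, and the linear term has Frobenius norm $O(d^{-1/4})$.

To bound the contribution of edges between non-hubs, put $v_i=\|z_i^0\|^2\mathbf 1_{i\notin H}$. In row $i\notin H$ this contribution has norm at most $\sqrt{v_i}\,(\overline\Omega v)_i$. Lemma 3.2(c) gives $(\overline\Omega v)_i\le C$ and $\|v\|^2\le C\log^3n/d$. Its total squared norm is therefore at most
$$Cv^\top\overline\Omega v\le C\big(p\|v\|_1^2+\sqrt d\,\|v\|^2\big)\le C\big(d^2/n+\log^3n/\sqrt d\big)=o(1).$$

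So, up to $o(1)$ in Frobenius norm, the bracket vanishes on outer vertices and equals $(L_h^\top q_h,\ q_hz_h^\top)$ on the star of $h$. In this matrix $P_h$ is replaced by $P_h^3$, the Frobenius norm is bounded, and all leaf rows are $o(1)$. Since $P_*(Z^0)\ge1/K_0$, the first inequality of (3.2) holds for $t=0$. Moreover, for large $n$, Lemma 3.4 applies with a constant $K$ independent of $n$ and $\eta$.

Put $x_t=\eta P_*(Z^t)/(2p)$. Then $x_{t+1}\ge x_t^3$ and $x_0\ge\sqrt d$. Hence, for $t\ge1$,
$$P_*(Z^t)\ge\frac{d^{(3^t-1)/2}}{K_0}\ge\frac{\sqrt{2\log n}}{K_0}\,\sigma_1d^{3^t/6}.$$
Finally, $\|X^t(Y^t)^\top\|\ge P_*(Z^t)$, and a maximizing hub has $\|z_h\|^2\ge P_h^2/m_h\ge P_*(Z^t)/K_1$. This proves the claim with probability at least $1-\delta-o(1)$, and $\delta$ is arbitrary. ∎

## 4 Proof of Lemma 3.4

Let $\widehat Z^t=Z^t/\sqrt{P_*(Z^t)}$. In this section $B$, $q_h$, $P_h$ and $m_h$ are evaluated at $\widehat Z^t$, so $\max_hP_h=1$. Let $\zeta_t$ be the Frobenius norm of the outer rows of $\widehat Z^t$. Put $e_t=\theta2^{-t}$ and $\nu_t=b\|B_t\|_F$. We prove by induction that
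$$\|\widehat Z^t\|_F^2\le K_1,\qquad\max_{j\text{ leaf}}\|\hat z_j^t\|\le\tfrac1{10},\qquad\zeta_t\le8\sqrt{K_1}\,e_t,\qquad\frac{\Lambda}{P_*(Z^t)}\le2e_t.\tag{4.1}$$
These bounds hold at $t=1$. Assume them for $t\le T$. Constants in $O(\cdot)$ depend only on $K$, and in particular not on $T$ or $|H|$. Sums over $t$ run from $1$ to $T$.

### 4.1 One step

Write $Z^{t+1}=-(\eta/p)P_*(Z^t)^{3/2}Z'$. On a star, dropping the index $h$, (3.1) gives
$$z'=L^\top q+b\chi Bz+\text{error},\qquad L'=qz^\top-b\chi LB+\text{error}.\tag{4.2}$$
The errors come from outer neighbors and from the linear term. Their total Frobenius norm over all stars is $O(e_t)$.

The pairs $(L^\top q,qz^\top)$ and $(Bz,-LB)$ are orthogonal. So, apart from the errors,
$$m'\le(P^2+\nu_t^2)\,m.\tag{4.3}$$
Multiplying the two formulas in (4.2) gives
$$q'=P^2q+b\chi\big[(z^\top Bz)q-LBL^\top q\big]+O(\nu_t^2+e_t).\tag{4.4}$$
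In particular $P_h'=P_h^3+O(\nu_t+e_t)$, and $P_*(Z')=1+O(\nu_t+e_t)=1+O(\theta)$. This proves the first inequality of (3.2) for $t\le T$. Since $\eta P_*(Z^t)/p\ge1/\theta$, it also proves the last bound of (4.1) at time $T+1$.

An outer vertex has no hub neighbor and at most one leaf neighbor. Therefore
$$\zeta_{T+1}\le(1+O(\theta))\big[(0.01+O(\theta))\zeta_T+2\sqrt{K_1}\,e_T\big]\le8\sqrt{K_1}\,e_{T+1}.$$

### 4.2 Active and inactive stars

Call a star *active* at time $t$ if $P_h\ge1/2$. By (4.4), an inactive star stays inactive. At most $K$ stars are active at time $1$. For each of them let $t_h\le T$ be its last active time up to $T$.

Let $u_t^2$ be the sum of $m_h$ over the inactive stars. By (4.3),
$$u_{t+1}\le0.6u_t+O(e_t)+\sum_{h\text{ newly inactive at }t+1}\sqrt{m_h(\widehat Z^{t+1})}.\tag{4.5}$$
At most $K$ stars ever enter the last sum, so $\sum_tu_t=O(1)$.

For an active star, $\delta_h^t=-\log P_h$ satisfies $\delta_h^{t+1}=3\delta_h^t+O(\nu_t+e_t)$. Hence
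$$(\delta_h^t)^2\le\tfrac29(\delta_h^{t+1})^2+O(\nu_t^2+e_t).$$
Summing, and using $\delta_h^{t_h+1}\le3$, we obtain
$$\sum_{t\le t_h}(\delta_h^t)^2=O\Big(1+\sum_t\nu_t^2\Big).\tag{4.6}$$

For an active star let $\pi_h=q_h/P_h$, and let $\xi_t$ be the maximum of $\|(I-\pi_h\pi_h^\top)L_h\|_F$ over active stars. Equations (4.2) and (4.4) give $\xi_{t+1}=O(\nu_t+e_t)$. So $\rho_t=\nu_t^2+\nu_t\xi_t+e_t$ satisfies
$$\sum_t\rho_t=O\Big(\theta+\sum_t\nu_t^2\Big).\tag{4.7}$$
Put $B^{(h)}=\chi_h(z_hz_h^\top-L_h^\top L_h)$. Substituting $L=\pi\pi^\top L+O(\xi_t)$ into (4.4) gives, for active stars,
$$q_h'=\big(P_h^2+b\langle B,B^{(h)}\rangle\big)q_h+O(\rho_t).\tag{4.8}$$

### 4.3 The potential

Let $\varphi_h=\log(m_h/(2P_h))\ge0$. This quantity is invariant under rescaling of $Z$, and it is at most $\log K$ for the stars active at time $1$. For an active star, (4.3) and (4.8) give
$$\varphi_h^{t+1}-\varphi_h^t\le-b\langle B,B^{(h)}\rangle/P_h^2+O(\rho_t).$$
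Since $B=\sum_{h\in H}B^{(h)}+O(\zeta_t^2)$, we can write
$$\sum_{h\text{ active}}\frac{B^{(h)}}{P_h^2}=B+R_t,\qquad\|R_t\|_F^2=O\Big(\sum_{h\text{ active}}(\delta_h^t)^2+u_t+e_t\Big).$$

Now use $-\langle B,B+R_t\rangle\le-\frac12\|B\|_F^2+\frac12\|R_t\|_F^2$, and sum over stars and times. With $S=b\sum_t\|B_t\|_F^2$ we have $\sum_t\nu_t^2\le\theta S$. So (4.6) and (4.7) yield
$$\sum_h\varphi_h^{t_h+1}+\frac S2\le K\log K+O(\theta+\theta S).$$
For small $\theta$ it follows that
$$S=O(1),\qquad\sum_t\rho_t=O(\theta),\qquad\varphi_h^{t_h+1}\le K\log K+1.$$

The last bound gives $m_h\le6K^K$ at time $t_h+1$. Then (4.5) gives $u_{T+1}\le3K\sqrt{6K^K}$. Adding the active, inactive and outer parts shows that $\|\widehat Z^{T+1}\|_F^2\le K_1$.

It remains to bound the leaves. At time $1$, every $\|q_h\|_\infty$ is $O(\theta)$. While a star is active, (4.8) moves $\pi_h$ by $O(\rho_t)$ per step, so $\|q_h\|_\infty=O(\theta)$ through time $t_h+1$. For an inactive star, (4.4) gives $\|q_h^{t+1}\|_\infty\le\frac13\|q_h^t\|_\infty+O(\theta)$. Thus $\|q_h\|_\infty=O(\theta)$ for all $h$ at time $T$. By (4.2), every leaf row of $\widehat Z^{T+1}$ is $O(\theta)$. This closes the induction. ∎

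## 5 Proof of Theorem 2.3

Take $\sigma_2=1$, and assume by symmetry that the missing entry is $(1,1)$. Let $M_x=M+xe_1e_1^\top$, let $g(x)=\sigma_3(M_x)$, and let $x(Z)=(XY^\top-M)_{11}$. Since $\mathcal P_\Omega(XY^\top-M)=XY^\top-M_{x(Z)}$,
$$2pf(Z)\ge g(x(Z))^2.\tag{5.1}$$

Let $(a_1,a_2)$ and $(b_1,b_2)$ be the first rows of $\widetilde U$ and $\widetilde V$. Complete them to unit vectors with $a_3,b_3>0$. Assume that $a_1b_1a_2b_2>0$, and that $\sqrt n|a_k|$ and $\sqrt n|b_k|$ lie in $[1/K,K]$ for $k=1,2$. For large fixed $K$ and large $n$, this event has probability arbitrarily close to $1/2$.

**The barrier.** In orthonormal bases of its column and row spaces, $M_x$ is $\operatorname{diag}(\kappa,1,0)+xab^\top$. Inverting this matrix gives $1/g(x)=\psi(1/(xa_3b_3))$ for $x\ne0$, where
$$\psi(\tau)=\Big\|\sum_{k=1}^2\sigma_k^{-1}\big(e_k-\tfrac{b_k}{b_3}e_3\big)\big(e_k-\tfrac{a_k}{a_3}e_3\big)^\top+\tau e_3e_3^\top\Big\|$$
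is convex. The term $k=1$ has norm $o(1/n)$. What remains is a $2\times2$ matrix $G$, whose norm is
$$\tfrac12\sqrt{(G_{11}+G_{22})^2+(G_{12}-G_{21})^2}+\tfrac12\sqrt{(G_{11}-G_{22})^2+(G_{12}+G_{21})^2}.$$
Expanding, uniformly for $|\tau|\le1/2$,
$$\psi(\tau)=1+\frac{a_2^2+b_2^2+2\tau a_2b_2}{2(1-\tau^2)}+o(1/n).$$

Let $\tau_*=-a_2b_2/(a_2^2+b_2^2)$, $x_*=1/(\tau_*a_3b_3)$ and $x_0=-M_{11}$. Then $2\le|x_*|=O(1)$ and $x_0/x_*\to+\infty$. The expansion gives $g(x_*)^2\ge g(x_0)^2+c_K/n$ for some $c_K>0$. Interlacing gives $g(x_*)\le1$.

The matrix $pX^0(Y^0)^\top$ is the best rank-two approximation of $M_{x_0}$, and the initial factors are balanced. Hence
$$2pf(Z^0)\le\|X^0(Y^0)^\top-M_{x_0}\|_F^2=g(x_0)^2+O(\kappa^2/n^4)<g(x_*)^2.$$
In particular $|x(Z^0)-x_0|\le1$. So $Z^0$ belongs to the closed set
$$\mathcal D=\{Z:f(Z)\le f(Z^0),\ x(Z)/x_*\ge1\}.$$
By (5.1), a continuous path on which $f\le f(Z^0)$ cannot leave $\mathcal D$. On $\mathcal D$ we have $\|XY^\top-M\|\ge|x_*|\ge2$.

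**No critical point lies in $\mathcal D$.** The gradients of the two terms of (1.1) are orthogonal, so both vanish at a critical point. With $x=x(Z)$ and $R=M_x-XY^\top$, this gives $RY=0$ and $R^\top X=0$. The three nonzero singular values of $M_x$ are therefore divided between $XY^\top$ and $R$.

In $\mathcal D$ we have $\|R\|_F<g(x_*)\le\sigma_2(M_x)$, again by interlacing. So $R$ is the third singular component of $M_x$, and its singular value is simple. Then $g'(x)=R_{11}/g(x)=0$. Convexity of $\psi$ forces $g(x)\ge g(x_*)$, a contradiction.

A bounded gradient flow has a critical limit point, so the first claim follows.

**Discrete steps.** Differentiating (1.1), and using $\|\mathcal P_\Omega(D)\|\le2\|D\|$ and $p\ge0.9$, gives
$$\|\nabla f\|\le3(\|Z\|^2+\sigma_1)\|Z\|,\qquad\|\nabla^2f\|\le6\|Z\|^2+3\sigma_1 .$$
If $\|Z^t\|^2\le1/(20\eta)$, then $\eta\|\nabla^2f\|\le1$ on the segment $[Z^t,Z^{t+1}]$. So $f\le f(Z^t)$ on this segment, and the step lowers $f$ by at least $\eta\|\nabla f\|_F^2/2$.

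Let $T$ be the first time with $\|Z^T\|^2>1/(20\eta)$. The iterates stay in $\mathcal D$ through time $T$, and $T$ is finite because $\mathcal D$ has no critical point. The identity $\|Z^\top Z\|_F^2=\|B\|_F^2+4\|XY^\top\|_F^2$ gives $\|Z\|^2\le2|x(Z)|+2\sigma_1+8$ on $\mathcal D$. Therefore
$$\|Z^T\|_{2,\infty}^2\ge|x(Z^T)|-|M_{11}|\ge\frac1{40\eta}-2\sigma_1\ge\frac1{100\eta}.\qquad∎$$

## 6 Discussion

On random ill-conditioned matrices, implicit regularization ends where the heaviest row or column of $p^{-1}\mathcal P_\Omega(M)$ becomes longer than $\sigma_r$. At that point the algorithm passes from linear convergence to doubly exponential divergence.

Several cases remain open. The rank is fixed throughout. The restriction $np\le n^{1/7}$ keeps the hubs separated and is probably not optimal. In the sparse regime we do not treat steps below $np^2/\sigma_1$, and Theorem 2.3 does not follow the discrete iterates beyond time $T$. Finally, an $\ell_{2,\infty}$ projection prevents divergence by construction, but we do not know whether it restores recovery below $p_*$.

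## Appendix A Proof of Lemma 3.1

Take $s=1$, so that $\vartheta:=\sigma_1^2/p=n/(2\log n)$. Represent $\widetilde U$ as $G(G^\top G)^{-1/2}$ with $G$ Gaussian, and likewise $\widetilde V$. Then w.h.p.
$$\tilde w_i=n_{(i)}^{-1/2}\big(I+O(n^{-1/3})\big)g_i,\tag{A.1}$$
where the $g_i$ are independent standard Gaussian vectors and $n_{(i)}\in\{n_1,n_2\}$ is the size of the side containing $i$.

Call $i$ *heavy* if $n\omega_i>10\log\log n$, and *light* otherwise. The tail $\mathbb P(\|g_i\|^2>x)=e^{-(1/2+o(1))x}$, Markov's inequality and the law of large numbers give the first two claims of (a), as well as
$$\sum_i\omega_i^m\le Cn^{1-m}\quad(m\le3),\qquad\sum_{i\text{ heavy}}\omega_i\le\log^{-3}n .$$
The entry bound follows from $\overline M_{ij}^2\le\sigma_1^2\omega_i\omega_j$. From now on, condition on $M$.

The first claim of (b) is the standard bound for $d\ge C\log n$ (Chen, Liu and Li, 2020, Lemma 4.3). The others follow from the scalar and matrix Bernstein inequalities (Tropp, 2015). In particular, the summands of $s_i^2$ are at most $\beta^2$, so its deviation is $O(\beta\sqrt{\log n})=O(\log n/\sqrt d)$.

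For (c), apply Markov's inequality to $\mathbb E\|EQ\|_F^2\le\vartheta\sum_j\omega_j^2=O(1/\log n)$. The same bound holds for $E_*$.

For (d), split $M^0-M$ into four blocks by heavy and light rows and columns. Lemma 4.2 of Chen, Liu and Li (2020) states that
$$\|\mathcal P_\Omega(FG^\top)-pFG^\top\|\le\|\Omega-pJ\|\,\|F\|_{2,\infty}\|G\|_{2,\infty}.$$
So the light–light block has norm $O(\log\log n/\sqrt{\log n})$.

Let $c_j$ be column $j$ restricted to the heavy rows. These vectors are independent, and $\mathbb E\|c_j\|^2\le2\log^{-3}n$. By Bernstein's inequality, w.h.p. $\|c_j\|^2\le\log^{-2}n$ for all $j$. Apply the matrix Chernoff inequality to the matrices $c_jc_j^\top$, truncated at this level. For any fixed set of columns it gives, w.h.p.,
$$\Big\|\sum_jc_jc_j^\top\Big\|\le\Big\|\sum_j\mathbb Ec_jc_j^\top\Big\|+o(1).$$
The expected matrix is diagonal. Its entries are at most $\vartheta\max_i\omega_i=1+o(1)$, and they are $o(1)$ if only heavy columns are used.

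So the heavy–heavy block has norm $o(1)$. The heavy–light block has norm at most $1+o(1)$, and by symmetry so does the light–heavy block. These two occupy disjoint rows and columns, so $\|E\|\le1+o(1)$. After the hubs are deleted, $\vartheta\omega_i\le0.96$, and the same argument gives $\|E_*\|\le\sqrt{0.96}+o(1)<0.98$. ∎

## Appendix B Proof of Lemmas 3.2 and 3.3

Let $(\lambda_k,\phi_k)$, $k\le r$, be the top eigenpairs of $A$. The columns of $Z^0$ are $\sqrt{2\lambda_k}\,\phi_k$.

### B.1 A useful lemma

**Lemma B.1.** Let $d\ge\log^8n$ and $F\in\{E,E_*\}$. Let $\tau\ge s/2$ be deterministic with $\|F\|\le\tau$ w.h.p., and fix $c>0$. Then w.h.p., for all $\lambda\ge(1+c)\tau$ and all unit $w\in\operatorname{range}(Q)$, the vector $v=\sum_{k\ge1}\lambda^{-k}F^kw$ satisfies
$$\|v\|_\infty\le C\log^3n/\sqrt n,\qquad\|v\|+\|v\|_\Omega=o(\tau/\lambda).$$

*Proof.* Scale so that $\tau=1$. It suffices to treat the $2r$ columns $w$ of $\operatorname{diag}(\widetilde U,\widetilde V)$. The terms with $k>\log^2n$ are negligible in all three norms.

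Let $F^{(i)}$ be $F$ with row and column $i$ set to zero. Put $v_k=F^kw$ and $v_k^{(i)}=(F^{(i)})^kw$. Let $\delta$ be the maximum of $\|w\|_\infty$ and all $\|v_k-v_k^{(i)}\|$ with $k\le\log^2n$. For $k\ge1$ the $i$-th entry of $v_k^{(i)}$ vanishes. Hence $\|v_k\|_\infty\le\delta$, $\|v_k^{(i)}\|_\infty\le2\delta$, and by telescoping
$$\|v_k-v_k^{(i)}\|\le|w_i|+\sum_{l<k}|\langle F_{i,\cdot},v_l^{(i)}\rangle|.$$
Given $M$, the vector $v_l^{(i)}$ is independent of the edges at $i$. Bernstein's inequality bounds each summand by $C\beta(\sqrt{p\log n}+\delta\log n)$. Since $\beta\log^3n=o(1)$, we obtain $\delta\le C\log^3n/\sqrt n$.

The same independence gives
$$\frac1p\sum_{j\sim i}(v^{(i)}_{k})_j^2\le2\|v_k^{(i)}\|^2+\frac{C\delta^2\log n}p.$$
Hence $\|v_k\|_\Omega\le C\|v_k\|+C\delta\sqrt{\log n/p}$. For $k\ge1$ both terms are $o(1)$, by Lemma 3.1(c) and $d\ge\log^8n$. Now sum the geometric series. ∎

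### B.2 Proof of Lemma 3.2

**Separation.** The union of two offending paths has $l\le6$ edges and at most $l-1$ vertices other than the starting hubs. The expected number of such configurations is at most $C|H|^2d^6/n=o(1)$. So $H$ is separated w.h.p. Then $\Gamma=AI_H$ has norm $\max_hs_h\le2$, and $A=A_*+\Gamma+\Gamma^\top$ with $A_*=I_*AI_*$.

**The largest rows.** By (A.1) and Lemma 3.1(b),
$$2s_i^2\log n=y_i+o(1),\qquad y_i=\frac n{n_{(i)}}\cdot\frac{\|\Sigma g_i\|^2}{\sigma_1^2}.$$
Since $y_i\ge g_{i1}^2$ for $i\le n_1$, the $r$-th largest row norm $s_{(r)}$ is $1-o(1)$. The $r$ largest rows are therefore hubs. The principal submatrix of $A$ on their stars has the numbers $s_h$ among its eigenvalues, so $\lambda_r\ge s_{(r)}$ by interlacing.

For fixed $K'$, let $H'=\{h\in H:s_h^2\ge s_{(r)}^2-K'/\log n\}$. We claim that $|H'|$ is bounded in probability. For fixed $a$, the ratio $\mathbb P(g_{i1}^2>x-a)/\mathbb P(g_{i1}^2>x)$ is bounded over $x\in\mathbb R$. Conditioning on the other coordinates gives the same property for $y_i$, uniformly in $i$ and $n$.

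Choose $x$ with $\sum_i\mathbb P(y_i>x)=R$, where $R$ is a large constant. With probability $1-O(1/R)$, at least $r$ of the $y_i$ exceed $x$. In that case $H'\subset\{i:y_i>x-2K'-2\}$, a set of expected size $O(R)$. This proves the claim.

**Some eigenvector has mass on the hubs.** We have $\|\overline MI_H\|_F^2\le2p|H|=o(1)$. Together with Lemma 3.1(c), this gives
$$A_*=\overline M+(I-Q)E_*(I-Q)+o(1)$$
in spectral norm. The two main terms act on orthogonal subspaces. Since $\sigma_r^2\le1-\varepsilon$,
$$\lambda_r(A_*)\le\max\{\sigma_r,0.98\}+o(1)\le1-c.$$
By the Courant–Fischer theorem, some unit $\phi\in\operatorname{span}(\phi_1,\dots,\phi_r)$ has $\phi^\top A_*\phi\le1-c$. But $\phi^\top A\phi\ge1-o(1)$, and the two quadratic forms differ by at most $4\|I_H\phi\|$. Hence $\|I_H\phi_k\|^2\ge c_1$ for some $k\le r$ and a constant $c_1>0$.

**This mass lies on few hubs.** Let $\psi_h=(A^3-s_h^2A)e_h$. By separation these vectors have disjoint supports. Lemma 3.1(b) and $A_{ij}^2\le\vartheta\omega_i\omega_j/p$ give $s_j^2\le C\vartheta\omega_j$. Listing the walks of length three from $h$, and using Lemma 3.1(b) again,
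$$\|\psi_h\|^2\le\sum_{j}A_{hj}^2\Big(s_j^4+\sum_{l}A_{jl}^2s_l^2\Big)\le\frac{C\vartheta^3\omega_h}{n^2}\le\frac C{\log^2n}.$$
Bessel's inequality now yields
$$\sum_{h\in H}\lambda_k^2(\lambda_k^2-s_h^2)^2\phi_k(h)^2=\sum_{h\in H}\langle\psi_h,\phi_k\rangle^2\le\frac C{\log^2n}.$$
Since $\lambda_k\ge s_{(r)}$, the hubs outside $H'$ carry squared mass at most $C/K'^2$. Choose $K'$ so that this is at most $c_1/2$. Then some hub has $\phi_k(h)^2\ge c_1/(2|H'|)$. For that hub,
$$s_hP_h\ge\sum_jA_{hj}\langle z_h^0,z_j^0\rangle=2\sum_{l\le r}\lambda_l^2\phi_l(h)^2\ge\phi_k(h)^2.$$
This proves (a).

**The other rows.** Fix a top eigenpair $(\lambda,\phi)$, so that $0.99\le\lambda\le\sqrt d$. The eigenvalue equation gives $\|I_H\phi\|\le2/\lambda$ and
$$I_*\phi=I_*(\lambda-E_*)^{-1}w+(\lambda-E_*)^{-1}\Gamma\phi,\qquad w=\overline MI_*\phi .$$
Here $\|w\|\le\lambda+\|E\|+o(1)\le3\lambda$. By Lemma B.1, the entries of the first term are at most $C\log^3n/\sqrt n$. The second term has norm at most $C/\lambda$.

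To bound the entries of the second term, fix $i\notin H$ and $l\le\log^2n$. Given $M$, the vector $\varrho=E_*^le_i$ is independent of the edges at the hubs. Bernstein's inequality and $p|H|\sqrt N\le1$ give
$$|\varrho^\top\Gamma\phi|\le\beta\sum_{h\in H}\sum_{j\sim h}|\varrho_j|\le C\beta\|\varrho\|\log n\le C\beta\,(0.98)^l\log n .$$
The terms of the Neumann series with $l>\log^2n$ are negligible. So the second term has entries at most $C\beta\log n/\lambda$.

Multiplying by $\sqrt{2\lambda}$ and summing squares over the $r$ columns proves (c). Part (b) follows, because $\|Z^0\|_F^2=2\sum_k\lambda_k$ and there are at most $C|H|d\le n^{0.2}$ leaves. ∎

### B.3 Proof of Lemma 3.3

Take $\sigma_r=1$. By Lemma 3.1(d), w.h.p. $\|E\|\le\tau$ for a constant $\tau\in(s,1)$. The matrix $\widetilde A=\overline M+(I-Q)E(I-Q)$ satisfies $\|A-\widetilde A\|_F=o(1)$, and its eigenvalues above $\tau$ are exactly $\sigma_1,\dots,\sigma_r$.

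Let $\varphi$ be a Lipschitz function that vanishes below $(2\tau+1)/3$ and is the identity above $(\tau+2)/3$. Then $2\varphi(\widetilde A)=WW^\top$, and $2\varphi(A)=Z^0(Z^0)^\top$ by Weyl's inequality. Lipschitz functions of symmetric matrices are Lipschitz in the Frobenius norm, so $\|Z^0(Z^0)^\top-WW^\top\|_F=o(1)$. Lemma 5.4 of Tu et al. (2016) states that
$$\operatorname{dist}^2(Z,W)\le\frac{\|ZZ^\top-WW^\top\|_F^2}{2(\sqrt2-1)\sigma_r^2(W)} .$$
Hence $\operatorname{dist}(Z^0,W)=o(1)$.

For a top eigenpair, $\lambda\ge1-o(1)$ and $\phi=w+\sum_{k\ge1}\lambda^{-k}E^kw$. Here $w=\overline M\phi/\lambda$ lies in the range of $Q$, and $\|w\|\le2$. Lemma B.1 gives $\|(I-Q)\phi\|_\Omega=o(1/\lambda)$. Multiplying by $\sqrt{2\lambda}$ finishes the proof. ∎

## Appendix C Proof of Lemma 3.5

Take $\sigma_r=1$ and $c_0=10^{-3}$. Besides Lemma 3.1 we use Theorem 4.1 of Candès and Recht (2009). It gives that, when $d\ge C\mu r\log n$, w.h.p. $p^{-1}\|\mathcal P_\Omega(G)\|_F^2\ge0.9\|G\|_F^2$ for all $G=G_1V^\top+UG_2^\top$.

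We show by induction that
$$\operatorname{dist}(Z^t,W)\le c_0,\qquad\|(I-Q)Z^t\|_\Omega\le c_0.\tag{C.1}$$
Assume this for $t<T$.

**Step 1: contraction.** Fix $t<T$. By rotation equivariance, assume that $Z=Z^t$ is optimally aligned with $W$. Then $\Delta=Z-W$ has $W^\top\Delta$ symmetric and $\|\Delta\|_\Omega\le3c_0$. By Lemma 3.1(b), for $i\le n_1$ and $x\in\mathbb R^r$,
$$\|Yx\|^2\ \text{ and }\ \frac1p\sum_{j\sim i}\langle z_j,x\rangle^2\ \text{ both lie in }\ \big[0.99\|Vx\|^2,\ 1.01\|Vx\|^2\big].\tag{C.2}$$
The same holds with the two sides of the graph exchanged.

Let $D=XY^\top-M$ and $F=(p^{-1/2}\mathcal P_\Omega(D),B/2)$. Then $f=|F|^2/2$, where $|\cdot|$ is the joint Frobenius norm. Write $F=F_1+F_2$ for the parts that are linear and quadratic in $\Delta$.

Let $a=U^\top\Delta_X$ and $a'=V^\top\Delta_Y$. Symmetry of $a+a'$ gives
$$2\langle\Delta_XV^\top,U\Delta_Y^\top\rangle+\tfrac14\|a+a^\top-a'-a'^\top\|_F^2=\|a\|_F^2+\|a'\|_F^2 .$$
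Hence $|F_1|^2\ge0.9\|\Delta\|_F^2$. Also $|F_2|^2\le\|\Delta\|_F^2(\|\Delta\|_\Omega^2+\|\Delta\|_F^2)$, so $|F_2|\le0.004|F_1|$. Consequently
$$|F|^2\ge0.8\|\Delta\|_F^2,\qquad\|D\|_F^2\le2|F|^2,\qquad\langle\nabla f,\Delta\rangle=\langle F,F+F_2\rangle\ge0.99|F|^2 .$$
By (C.2), $\|\nabla f\|_F^2\le5\kappa|F|^2$. Thus
$$\operatorname{dist}^2(Z^{t+1},W)\le\|\Delta\|_F^2-1.5\eta|F|^2\le(1-\eta)\|\Delta\|_F^2.\tag{C.3}$$
In particular $\eta\sum_{t<T}|F^t|^2\le\alpha^2$.

**Step 2: one row.** Let $x_i$ be the rows of $(I-Q)Z$. Put $u_i=\|Yx_i\|^2$ for $i\le n_1$ and $u_i=\|Xx_i\|^2$ otherwise. Then $\sum_iu_i\le2\|D\|_F^2$.

Fix $i\le n_1$, let $Q_1=\widetilde U\widetilde U^\top$, and index the columns of $D$ by their vertices. Then
$$x_i^+=x_i-\eta\,(g-g'+Bx_i/2),$$
where $g$ and $g'$ are the $i$-th rows of $p^{-1}\mathcal P_\Omega(D)Y$ and $p^{-1}Q_1\mathcal P_\Omega(D)Y$.

Since $D_{ij}=\langle x_i,z_j\rangle+(Q_1D)_{ij}$,
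$$2\langle x_i,g\rangle=\frac1p\sum_{j\sim i}\Big[\langle x_i,z_j\rangle^2+D_{ij}^2-(Q_1D)_{ij}^2\Big].$$
By (C.2), the first term contributes at least $0.9u_i$ and the second at least $3\eta\|g\|^2$. For the third,
$$(Q_1D)_{ij}^2\le\omega_i\|D_{\cdot,j}\|^2\le2\omega_i(\omega_j\|D\|_F^2+u_j).$$

Next, $g'=Y^\top y$ with $y_j=p^{-1}\sum_{k\sim j}D_{kj}\langle\tilde w_k,\tilde w_i\rangle$. The Cauchy–Schwarz inequality gives $\|y\|^2\le1.1\omega_i|F|^2$. Together with $\|B\|\le2|F|$, this yields
$$2|\langle x_i,g'\rangle|+3\eta\|g'\|^2\le0.1u_i+12\omega_i|F|^2,$$
$$(\|B\|+\eta\|B\|^2)\|x_i\|^2\le0.2u_i+11|F|^2\|x_i\|^2 .$$
Expanding $\|x_i^+\|^2$, we obtain for every vertex $i$, by symmetry,
$$\|x_i^+\|^2\le(1+11\eta|F|^2)\|x_i\|^2-\frac\eta2u_i+C\eta\omega_i\Big(|F|^2+\frac1p\sum_{j\sim i}u_j\Big).\tag{C.4}$$

**Step 3: averaging over the graph.** Let $\bar u_i=\eta\sum_{t<T}u_i^t$ and $v_i=p^{-1}\sum_{j\sim i}\bar u_j$. For small $\alpha$, summing (C.4) over time gives
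$$\max_{t\le T}\|x_i^t\|^2+\bar u_i\le C\|x_i^0\|^2+C\omega_i(\alpha^2+v_i).\tag{C.5}$$
Summing over neighborhoods gives $v\le C\alpha^2\mathbf 1+C\mathcal Tv$ entrywise, where $\mathcal T=p^{-1}\overline\Omega\operatorname{diag}(\omega)$.

Write $\mathcal T=\mathcal T_0+\mathcal T_1$ with $\mathcal T_0=\overline J\operatorname{diag}(\omega)$. By Lemma 3.1, all three matrices have bounded $\ell_\infty\to\ell_\infty$ norm, and $\|\mathcal T_1\|\le C\log n/\sqrt d\le n^{-\gamma/3}$. For a nonnegative vector $y$ we have $\|\mathcal T_0y\|_\infty\le\langle\omega,y\rangle$ and $\langle\omega,\mathcal Ty\rangle\le C\langle\omega,y\rangle$. Moreover $\langle\omega,v\rangle\le C\sum_j\bar u_j\le C\alpha^2$.

Take $k=\lceil3/\gamma\rceil$. The identity $\mathcal T^k=\mathcal T_1^k+\sum_{l<k}\mathcal T_1^l\mathcal T_0\mathcal T^{k-1-l}$ then gives
$$\|\mathcal T^kv\|_\infty\le C\alpha^2+n^{-1}\sqrt N\,\|v\|_\infty .$$
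Iterating the inequality for $v$ a total of $k$ times yields $\|v\|_\infty\le C\alpha^2+o(1)\|v\|_\infty$. So $\|v\|_\infty\le C\alpha^2$.

By (C.5), $\|(I-Q)Z^T\|_\Omega\le C\alpha$, with $C$ independent of $T$ and $\eta$. For small $\alpha$, this and (C.3) prove (C.1) at time $T$. Thus (C.3) holds for all $t$, and the lemma follows. ∎
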